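# A RANDOM WALK ALGORITHM FOR COUNTING IN DETERMINANTAL MATROID PARITY

Claude

*Autonomous unpublished manuscript*

Solutions of graph matching and of matroid intersection can be counted approximately in polynomial time. This paper treats counting for their common generalization, matroid parity, with determinantal weights. Give each base of a complex matrix (with $m$ columns and even rank) its squared absolute determinant as weight, times a factor $t\in(0,1]$ for each pair that it breaks. We show that a base exchange walk for these weights has spectral gap at least $t^4/m^3$, for every matrix and every choice of pairs. Hence the total weight of the bases that break no pair can be approximated within a factor $1\pm\varepsilon$ in randomized time polynomial in the input size, $1/\varepsilon$ and $\rho$. Here $\rho$ bounds the relative weight of the bases that break one or two pairs. This gives a fully polynomial randomized approximation scheme for regular (e.g., graphic) matroids whose unpaired elements span. The case of superpolynomial $\rho$ remains open.

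## 1. Introduction

Let $A$ be an $n\times m$ complex matrix of rank $n$, with column set $E$. Some columns are grouped into disjoint *pairs* $\{e,\bar e\}$; the others are *singletons*. A set $S$ *breaks* a pair if it contains exactly one of its elements, and $h(S)$ denotes the number of pairs that $S$ breaks. A *parity base* is a base $B$ with $h(B)=0$. Given positive element weights $x_e$ (equal to 1 unless otherwise stated), define

$$w(B)=|\det A_B|^2\prod_{e\in B}x_e,\qquad Z_k=\sum_{h(B)=k}w(B),\qquad Z(t)=\sum_k Z_kt^k .$$

The *counting problem* is to compute $Z_0$. If $A$ is totally unimodular, so that the matroid is *regular*, then $Z_0$ is the number of parity bases. An important case is *spanning tree parity*: count the spanning trees of a graph that contain both or neither edge of each given pair. Exact counting is #P-hard, since it includes counting the matchings of a graph [20]. So we seek an estimate within a factor $1\pm\varepsilon$, correct with probability at least $3/4$. An algorithm that finds one in time polynomial in the input size and $1/\varepsilon$ is an *FPRAS*.

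Lawler [14] proposed matroid parity to unify graph matching and matroid intersection. For optimization in linear matroids the unification is complete. Lovász [16] gave a polynomial algorithm. Gabow and Stallmann [7] showed that the augmenting path method of the two special cases extends to parity. (They keep a matching inside a base by padding it with singletons, and our formulation follows theirs.) Iwata and Kobayashi [10] solved the weighted problem, and Hamada and Iwata [8] extended the method of shortest augmenting paths.

For counting, the special cases have been solved separately. Bases of a single matroid are treated in [6, 1]. Jerrum and Sinclair [11] gave an FPRAS for all matchings of a graph, and for perfect matchings when near-perfect ones are only polynomially more numerous. This restriction was removed for bipartite graphs in [12], and recently for all graphs [18]. An FPRAS for common bases of two matroids was recently given in [19] and by Chen and Liu [3]. None of these results covers spanning tree parity. The proof in [11] interchanges parts of two solutions along alternating paths, which is not always possible for spanning trees. Common bases correspond to pairs that join two different matroids. Parity bases can be counted exactly when all their determinants agree [17]. Beyond such cases we know of no polynomial approximate counting algorithm for spanning tree parity, even when the singletons span.

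This paper extends the theorems of Jerrum and Sinclair to matroid parity. The main result (Theorem 4.1) concerns a simple walk on bases with stationary weights $w(B)t^{h(B)}$, $0<t\le 1$. For even $n$ its spectral gap is at least $t^4/m^3$, independently of the matrix, the pairs and the weights. It has these consequences.

(i) If $Z_0>0$, and a bound $\rho\ge\max\{1,(Z_1+Z_2)/Z_0\}$ is given, then $Z_0$ can be approximated in time polynomial in the input size, $\rho$ and $1/\varepsilon$. Parity bases can be sampled as well (Theorem 5.1).

(ii) There is an FPRAS for the number of parity bases of a regular matroid whose singletons span. This covers spanning tree parity whenever the unpaired edges form a connected spanning subgraph (Theorem 5.2).

(iii) For a positive semidefinite matrix with paired indices, the sum of the principal minors over all unions of pairs can be approximated in time polynomial in the input size, the largest diagonal entry and $1/\varepsilon$ (Corollary 5.1).

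Section 5 also treats spanning trees of dense 3-uniform hypergraphs, and bases with a prescribed number of pairs.

These results fall short of an FPRAS for every instance. The ratio $\rho$ can be exponential when the singletons do not span; for their respective special cases [3, 18, 19] need no such parameter. Also, when $A$ is not totally unimodular we count with the weights $w$, not uniformly.

Penalizing violated constraints by a factor $t$ follows [3]. Bounding the variance one coordinate at a time, by comparing two conditional distributions, is the method of [13, 2]. The new ingredient is the comparison itself (Theorem 2.1). It combines the exchange identity for determinants with a lemma adapted from work of Walgate, Short, Hardy and Vedral [21] on distinguishing quantum states.

Section 2 proves this comparison. Section 3 gives the algorithm, Section 4 shows it is correct, and Section 5 bounds its time in the cases above. We end this section with some conventions.

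The symbol $\oplus$ denotes symmetric difference, and $S\oplus e$, $S+e$, $S-e$ abbreviate operations with $\{e\}$. A set is *even* or *odd* according to its size. Number the elements $E=\{1,\dots,m\}$ so that mates are consecutive; submatrices inherit this order. We assume $n\ge 2$ is even. This loses nothing, since we can add a row together with a singleton column of weight 1 that lies in every base. For algorithms, the weights and the real and imaginary parts of all entries are rational, and $0<\varepsilon\le 1$. Finally $\|\cdot\|$ is the Euclidean norm and $A^*$ is the conjugate transpose.

## 2. Exchanges

This section derives the inequality that takes the place of alternating paths. The first step is to write the weight $w(B)t^{h(B)}$ in terms of two functions that obey the same exchange identity.

For $D\subseteq E$ and $i\ne j$, let $\chi(D,i,j)$ be $1$ or $-1$ according as the number of elements of $D$ strictly between $i$ and $j$ is even or odd.

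**Definition 2.1.** A complex function $\varphi$ on the subsets of $E$ is a *Wick function* if it vanishes on odd sets and, for all even $S,T$ and all $i\in S\oplus T$,

$$\varphi(S)\varphi(T)=\sum_{j\in (S\oplus T)-i}\chi(S\oplus T,i,j)\,\varphi(S\oplus i\oplus j)\,\varphi(T\oplus i\oplus j).\tag{1}$$

Putting $P=S\oplus i$ and $Q=T\oplus i$ gives an equivalent form: for odd sets $P,Q$ with $P\oplus Q=\{e_1<\dots<e_k\}$,

$$\sum_{l=1}^k(-1)^l\,\varphi(P\oplus e_l)\,\varphi(Q\oplus e_l)=0.\tag{2}$$

It is classical that (2) holds when $\varphi(S)$ is the Pfaffian of the principal submatrix $K[S]$ of a skew-symmetric matrix $K$ [5].

**Lemma 2.1.** *The following are Wick functions.*

(i) *$\varphi(S)=\det A_S\prod_{e\in S}\sqrt{x_e}$ for $|S|=n$, and $\varphi(S)=0$ otherwise.*

(ii) *$\psi(S)=t^{h(S)/2}$ for even $S$, and $\psi(S)=0$ otherwise, where $t>0$.*

**Proof.** (i) The factors $\sqrt{x_e}$ only scale the columns. Every term of (2) vanishes unless $P$ and $Q$ have sizes $n-1$ and $n+1$, in some order. In that case (2) is the Grassmann–Plücker relation.

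(ii) Let $c_e=\sqrt t$ for a paired element and $c_e=1$ for a singleton. Define a skew-symmetric matrix $K^0$ by $K^0_{ef}=c_ec_f$ for $e<f$. A skew-symmetric matrix of even order with all ones above the diagonal has Pfaffian 1. So $\operatorname{Pf}K^0[S]=\prod_{e\in S}c_e$ for even $S$.

Form the skew-symmetric matrix $K$ from $K^0$ by adding $1-t$ to the entry above the diagonal for each pair. Expand $\operatorname{Pf}K[S]$ according to the set $J$ of pairs for which this added term is used. Mates are consecutive, so no signs arise, and $J$ contributes $(1-t)^{|J|}$ times the product of $c_e$ over the rest of $S$. Summing over $J$, a pair contained in $S$ gives the factor $(1-t)+t=1$, a broken pair gives $\sqrt t$, and a singleton gives 1. Thus $\operatorname{Pf}K[S]=\psi(S)$. ∎

For these functions $w(B)t^{h(B)}=|\varphi(B)\psi(B)|^2$. Identity (1) interchanges elements between two sets, as the proof in [11] does between two matchings. But its terms have signs, and it concerns $\varphi$ rather than $|\varphi|^2$. We handle both difficulties by a change of basis.

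For a finite set $X$, a *product function* on the subsets of $X$ has the form

$$b(Y)=\prod_{e\in Y}\beta_e\prod_{e\in X-Y}\alpha_e,$$

with real $\alpha_e,\beta_e$. Product functions are unaffected by interchanges:

$$b(Y)\,b(Y')=b(Y\oplus j)\,b(Y'\oplus j)\qquad\text{for } j\in Y\oplus Y'.\tag{3}$$

For a complex function $u$ on the subsets of $X$, write $\langle b,u\rangle=\sum_Y b(Y)u(Y)$. The next lemma is a variant of the construction in [21].

**Lemma 2.2.** *If $\|u\|=\|v\|$, the space of functions on the subsets of $X$ has an orthonormal basis $\mathcal B$ of product functions such that $|\langle b,u\rangle|=|\langle b,v\rangle|$ for every $b\in\mathcal B$.*

**Proof.** Use induction on $|X|$; the case $X=\emptyset$ is trivial. Choose $e\in X$. For an angle $\theta$ and $Y\subseteq X-e$ put

$$u_\theta(Y)=u(Y)\cos\theta+u(Y+e)\sin\theta,$$

and define $v_\theta$ in the same way. Then $\|u_\theta\|^2+\|u_{\theta+\pi/2}\|^2=\|u\|^2$, and similarly for $v$. So the continuous function $d(\theta)=\|u_\theta\|^2-\|v_\theta\|^2$ satisfies $d(\theta+\pi/2)=-d(\theta)$. Hence there is an angle with $d(\theta)=d(\theta+\pi/2)=0$.

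Induction gives a basis for $u_\theta,v_\theta$. Extend each of its members to $X$ by $(\alpha_e,\beta_e)=(\cos\theta,\sin\theta)$. Do the same for the angle $\theta+\pi/2$, with its own basis. The two families are orthogonal to each other because their factors at $e$ are orthogonal. Their union is the desired basis. ∎

Now let $\varphi,\psi$ be any Wick functions and put $W(S)=|\varphi(S)\psi(S)|^2$. Fix $i\in E$ and $\sigma\subseteq\{1,\dots,i-1\}$. Let $\mathcal S_0$ and $\mathcal S_1$ consist of the even sets whose intersection with $\{1,\dots,i\}$ is $\sigma$ and $\sigma+i$, respectively. Let $W_a$ be the total weight of $\mathcal S_a$, and let $\mu_a(g)$ be the $W$-weighted mean of a function $g$ over $\mathcal S_a$. For $j>i$ write $S^j=S\oplus i\oplus j$. The map $S\mapsto S^j$ interchanges $\mathcal S_0$ and $\mathcal S_1$.

**Theorem 2.1.** *Suppose $W_0,W_1>0$. For every real function $g$ on $\mathcal S_0\cup\mathcal S_1$,*

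$$\sqrt{W_0W_1}\,|\mu_0(g)-\mu_1(g)|\le\sum_{j>i}\Big(\sum_{S\in\mathcal S_0}|\varphi(S^j)\psi(S)|^2\,\big(g(S)-g(S^j)\big)^2\Big)^{1/2}\Big(\sum_{T\in\mathcal S_1}|\varphi(T^j)\psi(T)|^2\Big)^{1/2}.$$

**Proof.** Let $X=\{i+1,\dots,m\}$. Regard a function on $\mathcal S_0$, or on $\mathcal S_1$, as a function of $S\cap X$, with value zero on the subsets of the wrong parity. Write $b(S)$ for $b(S\cap X)$. Let $u$ and $v$ be the restrictions of $\varphi\psi$ to $\mathcal S_0$ and $\mathcal S_1$, so $\|u\|^2=W_0$ and $\|v\|^2=W_1$. For a product function $b$ define

$$\Lambda(b)=\langle b,gu\rangle\langle b,v\rangle-\langle b,gv\rangle\langle b,u\rangle .$$

First we expand $\Lambda(b)$. Call $(S,T,j)$ a *triple* if $S\in\mathcal S_0$, $T\in\mathcal S_1$, $j>i$ and $j\in S\oplus T$. For a triple put

$$H(S,T,j)=\chi(S\oplus T,i,j)\;b(S)b(T)\;\varphi(S^j)\psi(S)\;\varphi(T^j)\psi(T).$$

The first term of $\Lambda(b)$ is the sum of $g(S)\,b(S)b(T)\,\varphi(S)\varphi(T)\,\psi(S)\psi(T)$ over $S\in\mathcal S_0$ and $T\in\mathcal S_1$. Applying (1) to $\varphi(S)\varphi(T)$ turns it into the sum of $g(S)H(S,T,j)$ over all triples.

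The second term is the sum of $g(S')\,b(S')b(T')\,\varphi(S')\varphi(T')\,\psi(S')\psi(T')$ over $S'\in\mathcal S_1$ and $T'\in\mathcal S_0$. This time apply (1) to $\psi(S')\psi(T')$, and in the summand for $j$ substitute $S'=S^j$ and $T'=T^j$. The sign is as before, because $S'\oplus T'=S\oplus T$. Also $b(S')b(T')=b(S)b(T)$ by (3). So the second term is the sum of $g(S^j)H(S,T,j)$ over all triples. Therefore

$$\Lambda(b)=\sum_{(S,T,j)}\big(g(S)-g(S^j)\big)H(S,T,j).$$

The sign factors as $\chi(S\oplus T,i,j)=\chi(S,i,j)\chi(T,i,j)$. Define functions on $\mathcal S_0$ and $\mathcal S_1$, respectively, by

$$p_j(S)=\chi(S,i,j)\big(g(S)-g(S^j)\big)\varphi(S^j)\psi(S),\qquad q_j(T)=\chi(T,i,j)\,\varphi(T^j)\psi(T).$$

Write $p_j=p_j^++p_j^-$, where $p_j^+$ is supported on the sets containing $j$ and $p_j^-$ on the others. Split $q_j$ in the same way. None of these functions depends on $b$. In a triple $j$ lies in exactly one of $S,T$, so

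$$\Lambda(b)=\sum_{j>i}\Big(\langle b,p_j^+\rangle\langle b,q_j^-\rangle+\langle b,p_j^-\rangle\langle b,q_j^+\rangle\Big).\tag{4}$$

Now take the basis $\mathcal B$ of Lemma 2.2 for the unit vectors $u/\sqrt{W_0}$ and $v/\sqrt{W_1}$. Identity (4), the Cauchy–Schwarz inequality and Parseval's identity give

$$\sum_{b\in\mathcal B}|\Lambda(b)|\le\sum_{j>i}\big(\|p_j^+\|\,\|q_j^-\|+\|p_j^-\|\,\|q_j^+\|\big)\le\sum_{j>i}\|p_j\|\,\|q_j\|.\tag{5}$$

The last expression is the right side of the theorem.

By the choice of $\mathcal B$ we can write $\langle b,u\rangle=\sqrt{W_0}\,r_b\xi_b$ and $\langle b,v\rangle=\sqrt{W_1}\,r_b\zeta_b$, with the same $r_b\ge0$ and with $|\xi_b|=|\zeta_b|=1$. Put $\omega_b=\overline{\xi_b\zeta_b}$. Then

$$\omega_b\langle b,v\rangle=\sqrt{W_1/W_0}\;\overline{\langle b,u\rangle},\qquad \omega_b\langle b,u\rangle=\sqrt{W_0/W_1}\;\overline{\langle b,v\rangle}.$$

So by Parseval's identity again,

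$$\sum_{b\in\mathcal B}\omega_b\Lambda(b)=\sqrt{W_1/W_0}\sum_{S\in\mathcal S_0}g(S)W(S)-\sqrt{W_0/W_1}\sum_{T\in\mathcal S_1}g(T)W(T)=\sqrt{W_0W_1}\,\big(\mu_0(g)-\mu_1(g)\big).$$

Since $|\omega_b|=1$, (5) completes the proof. ∎

The basis $\mathcal B$ is used only in this proof. The algorithm never computes it.

## 3. The algorithm

This section describes the walk and then the counting procedure. Figure 3.1 states both formally.

For $0<t\le1$ let $W^{(t)}(S)=w(S)t^{h(S)}$ if $S$ is a base, and $W^{(t)}(S)=0$ otherwise. Let $\pi_t=W^{(t)}/Z(t)$. A *step* from a base $B$ chooses $j\in E$ uniformly and forms $R=B\oplus j$. It then chooses $k\in E$ with probability proportional to $W^{(t)}(R\oplus k)$ and moves to $R\oplus k$. The choice $k=j$ is always available. Any other choice is a swap, i.e., an edge of the dependence graph of $B$ in the sense of [7].

A swap can break a pair, and a later swap can mend that pair while breaking another. In this way the walk traces out alternating sequences, one swap at a time. It does no search and keeps no blossoms.

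Counting is by the usual product of ratios [11]. The Cauchy–Binet formula gives $Z(1)=\det(A\operatorname{diag}(x)A^*)$. The ratio $Z(\alpha t)/Z(t)$ is the mean of $\alpha^{h(B)}$ under $\pi_t$, so it can be estimated by sampling. The algorithm lowers $t$ until parity bases have probability at least $1/2$, and finally estimates that probability.

```
Input:  A, x, the pairs, ε, and an integer ρ ≥ max{1, (Z₁+Z₂)/Z₀}, where Z₀ > 0.
Output: an estimate of Z₀.

B₀ ← any base;  α ← 1 − 1/m
L  ← the least integer with α^L ≤ 1/(2ρ)
s  ← ⌈16(L+1)/ε²⌉;  δ ← 1/(8s(L+1))
estimate ← Z(1)
for l ← 0 to L do
    draw s independent bases by Walk(α^l, δ)
    if l < L then multiply estimate by the average of α^h(B) over these bases
    else multiply estimate by the fraction of them with h(B) = 0 end if
end do

procedure Walk(t, δ)
    B ← B₀
    repeat ⌈m³ t⁻⁴ (ln(Z(1)/w(B₀)) + m ln(1/t) + ln(1/δ))⌉ times
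        choose j in E uniformly
        choose k in E with probability proportional to W^(t)(B ⊕ j ⊕ k)
        B ← B ⊕ j ⊕ k
    end repeat
    return B
end Walk
```

*Fig. 3.1. The algorithm*

## 4. Correctness

Correctness rests on two facts: the walk mixes rapidly (Theorem 4.1), and parity bases are likely at the last value of $t$ (Corollary 4.2).

The first fact holds for general Wick functions. For $0<\tau\le1$ call $\psi$ *$\tau$-smooth* if $|\psi(S\oplus i\oplus j)|^2\ge\tau|\psi(S)|^2$ for all even $S$ and all $i\neq j$. The step of Section 3 makes sense for any weight $W=|\varphi\psi|^2$ that is not identically zero. It defines a Markov chain $P$ on the sets of positive weight.

**Theorem 4.1.** *Let $\varphi,\psi$ be Wick functions, with $\psi$ $\tau$-smooth and $\varphi\psi\not\equiv0$. Then $P$ is reversible with respect to $W$, has nonnegative eigenvalues, and has spectral gap at least $\tau^2/m^3$. In particular, for even $n$ and $0<t\le1$, the walk of Section 3 has spectral gap at least $t^4/m^3$.*

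**Proof.** Let $Z=\sum_SW(S)$ and $\pi=W/Z$. Let $f$ be a real function on the states, extended arbitrarily to the other even sets. For an odd set $R$ let $F(R)$ be the $W$-weighted mean of $f$ over the sets $R\oplus k$, $k\in E$; if they all have weight zero put $F(R)=0$. Define

$$\mathcal E(S,j)=W(S)\big(f(S)-F(S\oplus j)\big)^2 .$$

Draw $S$ from $\pi$ and $j$ uniformly, and put $R=S\oplus j$. A step resamples $S$ from its conditional distribution given $R$, and $F(R)$ is the conditional mean of $f(S)$. Hence $P$ is reversible, and $\langle f,Pf\rangle_\pi$ is the expectation of $F(R)^2$, which is nonnegative. It also follows that

$$\langle f,(I-P)f\rangle_\pi=\frac1{mZ}\sum_{S}\sum_{j\in E}\mathcal E(S,j).\tag{6}$$

Now reveal the coordinates $1,\dots,m$ of $S$ in order. With the notation of Theorem 2.1, which depends on $i$ and $\sigma$, the law of total variance gives

$$Z\operatorname{Var}_\pi f=\sum_{i=1}^m\ \sum_{\sigma\subseteq\{1,\dots,i-1\}}\frac{W_0W_1}{W_0+W_1}\big(\mu_0(f)-\mu_1(f)\big)^2.\tag{7}$$

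Terms with $W_0W_1=0$ are omitted.

Fix a term of (7). Define $g(S)=F(S+i)$ for $S\in\mathcal S_0$, and $g=f$ on $\mathcal S_1$. The Cauchy–Schwarz inequality gives

$$\sqrt{W_0}\,|\mu_0(f)-\mu_0(g)|\le\Big(\sum_{S\in\mathcal S_0}\mathcal E(S,i)\Big)^{1/2}.\tag{8}$$

Next apply Theorem 2.1 to $g$. For $S\in\mathcal S_0$ we have $S+i=S^j\oplus j$, and so $g(S)-g(S^j)=F(S^j\oplus j)-f(S^j)$. Smoothness gives $|\varphi(S^j)\psi(S)|^2\le W(S^j)/\tau$. Thus the first inner sum in Theorem 2.1 is at most $\tau^{-1}\sum_{T\in\mathcal S_1}\mathcal E(T,j)$. By smoothness the second inner sum is at most $\tau^{-1}\sum_{T\in\mathcal S_1}W(T^j)=W_0/\tau$. Hence

$$\sqrt{W_1}\,|\mu_0(g)-\mu_1(f)|\le\frac1\tau\sum_{j>i}\Big(\sum_{T\in\mathcal S_1}\mathcal E(T,j)\Big)^{1/2}.\tag{9}$$

Note that $W_0W_1/(W_0+W_1)\le\min\{W_0,W_1\}$, and that (8) and (9) together have at most $m$ square roots on the right. So the triangle and Cauchy–Schwarz inequalities give

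$$\frac{W_0W_1}{W_0+W_1}\big(\mu_0(f)-\mu_1(f)\big)^2\le\frac m{\tau^2}\sum_{S\in\mathcal S_0\cup\mathcal S_1}\ \sum_{j\in E}\mathcal E(S,j).$$

For fixed $i$ the families $\mathcal S_0\cup\mathcal S_1$ belonging to different $\sigma$ are disjoint. Summing, and using (6) and (7), we get

$$\operatorname{Var}_\pi f\le\frac{m^3}{\tau^2}\,\langle f,(I-P)f\rangle_\pi .$$

This is the asserted bound on the gap.

For the last statement take the functions of Lemma 2.1. Changing two elements changes $h$ by at most two, so $\psi$ is $t^2$-smooth. ∎

**Corollary 4.1.** *The distribution of* Walk$(t,\delta)$ *is within total variation distance $\delta$ of $\pi_t$.*

**Proof.** A reversible chain with nonnegative eigenvalues and gap $\gamma$, started at $B_0$, is within distance $e^{-\gamma q}/\pi_t(B_0)$ of $\pi_t$ after $q$ steps [15, Chapter 12]. Here $\gamma\ge t^4/m^3$ and $\pi_t(B_0)\ge w(B_0)t^m/Z(1)$. ∎

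We turn to the second fact. It bounds the weight of all bases with broken pairs in terms of $Z_1$ and $Z_2$ alone. The argument is of the type introduced by Heilmann and Lieb [9] and developed for matroids in [4]. Let $s(B)$ be the number of singletons in $B$.

**Lemma 4.1.** *If $t$ and $y$ are complex numbers with positive real part, then $\sum_Bw(B)\,t^{h(B)}y^{s(B)}\ne0$.*

**Proof.** Call a polynomial *stable* if it is nonzero whenever all its variables have positive real part. By the Cauchy–Binet formula,

$$\sum_Bw(B)\prod_{e\in B}z_e=\det\big(A\operatorname{diag}(x_ez_e)A^*\big).$$

This is stable, since the matrix has positive definite Hermitian part when all $\operatorname{Re}z_e>0$.

Fix $t$ and eliminate the pairs one at a time, as follows. Put $z_e=z_{\bar e}=z$. Write the current polynomial as $a+bz+cz^2$, where $a,b,c$ depend on the remaining variables, and replace it by $a+bt+c$. When all pairs are eliminated, setting each singleton variable to $y$ gives the sum in the lemma. So it suffices to show that an elimination preserves stability.

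Fix the remaining variables in the open right half-plane. Then $a+bz+cz^2$ has no zero in that half-plane. If $b=c=0$ then $a\neq0$, as desired. If $c=0\ne b$ then $\operatorname{Re}(a/b)\ge0$, so $a+bt\neq0$.

If $c\ne0$, write $a+bz+cz^2=c(z+\alpha)(z+\beta)$ with $\operatorname{Re}\alpha,\operatorname{Re}\beta\ge0$. Then

$$a+bt+c=c\big(1+\alpha\beta+t(\alpha+\beta)\big).$$

If $\alpha+\beta=0$ then $\alpha$ is purely imaginary and $1+\alpha\beta\ge1$. Otherwise $(1+\alpha\beta)/(\alpha+\beta)$ has nonnegative real part, because

$$\operatorname{Re}\big((1+\alpha\beta)\,\overline{(\alpha+\beta)}\big)=(1+|\beta|^2)\operatorname{Re}\alpha+(1+|\alpha|^2)\operatorname{Re}\beta .$$

So this quotient differs from $-t$. In both cases $a+bt+c\ne0$. ∎

**Corollary 4.2.** *If $Z_0>0$ and $\rho\ge\max\{1,(Z_1+Z_2)/Z_0\}$, then $Z(t)\le2Z_0$ for $0<t\le1/(2\rho)$.*

**Proof.** The real polynomial $Z(t)$ has no zero with positive real part. So $Z(t)=Z_0\prod_l(1+a_lt+b_lt^2)$ with all $a_l,b_l\ge0$. Comparing coefficients gives $\sum a_l=Z_1/Z_0$ and $\sum b_l\le Z_2/Z_0$. Thus $Z(t)\le Z_0e^{\rho t}\le 2Z_0$. ∎

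**Corollary 4.3.** *With probability at least $3/4$ the algorithm returns $Z_0$ within a factor $1\pm\varepsilon$.*

**Proof.** First suppose the samples have exactly the distributions $\pi_t$. The $L+1$ factors are independent. Their means are $Z(\alpha^{l+1})/Z(\alpha^l)$ for $l<L$, and $Z_0/Z(\alpha^L)$ for $l=L$. So the estimate has mean $Z_0$.

Each factor averages $s$ independent variables with values in $[0,1]$ and mean at least $1/2$. For $l<L$ this holds because $h\le m/2$ gives $\alpha^{h}\ge1/2$; for $l=L$ it is Corollary 4.2. The variance of such a variable is at most the square of its mean. Hence the estimate has variance at most

$$\big((1+1/s)^{L+1}-1\big)Z_0^2\le\varepsilon^2Z_0^2/8 .$$

By Chebyshev's inequality it fails with probability at most $1/8$. By Corollary 4.1, using Walk in place of exact samples adds at most $s(L+1)\delta=1/8$. ∎

## 5. Efficiency

This section bounds the time in terms of $\rho$, and then bounds $\rho$ for several classes of instances.

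Let $\ell=\ln(Z(1)/w(B_0))$. This is polynomial in the input size, and at most $m$ for a totally unimodular matrix with unit weights. The algorithm has $L=O(m\log 2\rho)$, and every $t$ that it uses is at least $1/(4\rho)$. It draws $O(L^2/\varepsilon^2)$ samples. So the total number of steps is $O(\rho^4m^5(m+\ell)/\varepsilon^2)$, up to factors polynomial in $\log(m\rho/\varepsilon)$. A step evaluates at most $m$ determinants, and all numbers have polynomial length. The random choices can be made with fair coins, up to exponentially small error.

**Theorem 5.1.** *Suppose $Z_0>0$ and a bound $\rho\ge\max\{1,(Z_1+Z_2)/Z_0\}$ is given. Then $Z_0$ can be approximated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input size, $\rho$ and $1/\varepsilon$. The distribution $w/Z_0$ on parity bases can be sampled within total variation distance $\delta$ in time polynomial in the input size, $\rho$ and $\log(1/\delta)$.*

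**Proof.** Only sampling remains. Let $q=\lceil\log_2(2/\delta)\rceil$. Call Walk$(1/(2\rho),\delta/(2q))$ up to $q$ times, and return the first parity base found. With exact samples the result has distribution $w/Z_0$, and by Corollary 4.2 all calls fail with probability at most $\delta/2$. Inexact samples add at most $\delta/2$. ∎

Now suppose the singletons span, as they do in the algorithm of [7]. Let $C$ be a base consisting of singletons, and write each paired column as $e=\sum_{f\in C}c(e,f)f$. Define

$$\kappa=\max_{e\text{ paired}}\ \sum_{f\in C}|c(e,f)|^2\,x_e/x_f .$$

**Theorem 5.2.** *If the singletons span, Theorem 5.1 applies with $\rho=\lceil(1+\kappa m^2)^2\rceil$. In particular there is an FPRAS for the number of parity bases of a totally unimodular matrix whose singletons span. This includes spanning tree parity when the unpaired edges form a connected spanning subgraph.*

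**Proof.** Since $C$ is a parity base, $Z_0>0$. Let $B$ be a base with $h(B)=k\ge1$, and choose $e\in B$ with $\bar e\notin B$. Linearity of the determinant in column $e$ gives

$$\det A_B=\sum_{f\in C-B}\pm\,c(e,f)\det A_{B-e+f}.$$

So $w(B)\le\kappa\sum_{f\in C-B}w(B-e+f)$ by the Cauchy–Schwarz inequality. Each set $B-e+f$ breaks $k-1$ pairs, and it arises from at most $m^2$ choices of $(B,e,f)$. Thus $Z_k\le\kappa m^2Z_{k-1}$, which gives the value of $\rho$.

For a totally unimodular matrix all $c(e,f)$ lie in $\{0,1,-1\}$. So $\kappa\le n$ for unit weights. ∎

Counting the matchings of a graph $G$ is the special case in which the underlying graph is a star with parallel edges. Join a new vertex $z$ to each vertex of $G$ by an unpaired edge. For each edge $uv$ of $G$ add a pair of edges $zu,zv$. The parity bases then correspond to the matchings of $G$.

**Corollary 5.1.** *Let $K$ be a positive semidefinite Hermitian matrix whose indices are partitioned into pairs. The sum of $\det K[M]$ over all unions of pairs $M$ can be approximated within a factor $1\pm\varepsilon$ in randomized time polynomial in the input size, $\max_eK_{ee}$ and $1/\varepsilon$.*

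**Proof.** We may assume $K\neq0$. Symmetric Gaussian elimination gives $K=Q^*\operatorname{diag}(d)\,Q$ with all $d_f>0$. Take $A=[\,I\ \ Q\,]$, where the columns of $I$ are singletons of weights $1/d_f$. By the Cauchy–Binet formula, the parity bases whose paired part is $M$ have total weight $\det K[M]/\prod_f d_f$. Also $\kappa=\max_eK_{ee}$. Apply Theorem 5.2. ∎

Theorem 5.1 can also apply when there are no singletons. A *spanning tree* of a 3-uniform hypergraph on $v$ vertices, $v$ odd, is a set of $(v-1)/2$ triples that connects all the vertices.

**Corollary 5.2.** *There is an FPRAS for the number of spanning trees of a 3-uniform hypergraph on an odd number $v$ of vertices, provided every two vertices lie in more than $2v/3$ triples.*

**Proof.** Replace each triple $\{a,b,c\}$ by a pair of edges $ab,ac$ in a multigraph. The spanning trees of the hypergraph are the parity bases of its graphic matroid.

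Consider a forest of pairs with at least three components. Its two smallest components have at most $2v/3$ vertices in total. So some triple meets both of them and a third component, and this triple can be added to the forest. The number of components is always odd, so repeating this gives $Z_0>0$.

The rank is even and there are no singletons, so $Z_1=0$. Given a tree that breaks two pairs, delete its two lone edges and add a triple as above. The result is a parity base, and each parity base arises at most $m^3$ times. So Theorem 5.1 applies with $\rho=m^3$. ∎

Finally the number of pairs can be prescribed, up to nearly the maximum. Let $N_k$ be the total weight of the parity bases that contain exactly $k$ pairs, and let $\nu$ be the largest $k$ with $N_k>0$.

**Theorem 5.3.** *Let $A$ be totally unimodular with unit weights, and let the singletons form a base. Fix $0<\eta<1$. For $1\le k\le(1-\eta)\nu$, the number $N_k$ can be approximated within a factor $1\pm\varepsilon$ in randomized time polynomial in $m^{1/\eta}$ and $1/\varepsilon$.*

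**Proof.** Let $t$ tend to 0 in Lemma 4.1. By Hurwitz's theorem $\sum_lN_ly^{n-2l}$ has no zero with positive real part. Its zeros are symmetric under $y\mapsto-y$, so they lie on the imaginary axis. Hence $\sum_lN_l\lambda^l$ has only negative real zeros. By Newton's inequalities the ratios $\lambda_l=N_{l-1}/N_l$, $1\le l\le\nu$, are nondecreasing.

A parity base with $l$ pairs is determined by those pairs and by the $2l$ singletons that it omits. So $1\le N_l\le m^{3l}$ for $0\le l\le\nu$. This gives $\lambda_k\ge\lambda_1\ge m^{-3}$, and

$$\lambda_k^{\,\nu-k+1}\le N_{k-1}/N_\nu\le m^{3k}.$$

Since $\nu-k\ge\eta k$, we get $\lambda_k\le m^{3/\eta}$.

Give one element of each pair the weight $\lambda$. Then $\kappa\le n\max\{1,\lambda\}$, and a random parity base has $k$ pairs with probability

$$p(\lambda)=N_k\lambda^k\Big/\sum_lN_l\lambda^l .$$

At $\lambda=\lambda_k$ no number of pairs is more likely than $k$, so $p(\lambda_k)\ge1/m$. Since $\nu\le m/2$, it follows that $p(\lambda)\ge1/(2m)$ for $\lambda_k\le\lambda\le(1+1/m)\lambda_k$.

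Let $\lambda$ run through a geometric sequence with ratio $1+1/m$, from $m^{-3}$ up to $2m^{3/\eta}$. Use the sampler of Theorem 5.2 to estimate each $p(\lambda)$ within $1/(8m)$, and keep the $\lambda$ with the largest estimate. With high probability it has $p(\lambda)\ge1/(4m)$. Further sampling then gives $p(\lambda)$ within a factor $1\pm\varepsilon/3$, and Theorem 5.2 gives $\sum_lN_l\lambda^l$ within the same factor. The product of these two estimates, divided by $\lambda^k$, is the desired estimate. Taking medians of repeated runs makes the total failure probability less than $1/4$. ∎

## References

[1] N. ANARI, K. LIU, S. OVEIS GHARAN and C. VINZANT, Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid, *Proc. 51st ACM Symp. on Theory of Computing*, 2019, 1–12.

[2] X. CHEN, W. FENG, Z. JU, T. MIAO, Y. YIN and X. ZHANG, Faster mixing of the Jerrum–Sinclair chain, *Proc. 66th IEEE Symp. on Foundations of Computer Science*, 2025.

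[3] X. CHEN and K. LIU, An FPRAS for counting common bases of two matroids, arXiv:2610.06724, 2026.

[4] Y.-B. CHOE, J. G. OXLEY, A. D. SOKAL and D. G. WAGNER, Homogeneous multivariate polynomials with the half-plane property, *Adv. in Appl. Math.* **32** (2004), 88–187.

[5] A. W. M. DRESS and W. WENZEL, A simple proof of an identity concerning Pfaffians of skew symmetric matrices, *Adv. Math.* **112** (1995), 120–134.

[6] T. FEDER and M. MIHAIL, Balanced matroids, *Proc. 24th ACM Symp. on Theory of Computing*, 1992, 26–38.

[7] H. N. GABOW and M. STALLMANN, An augmenting path algorithm for linear matroid parity, *Combinatorica* **6** (1986), 123–150.

[8] K. HAMADA and S. IWATA, A shortest augmenting path algorithm for linear matroid parity, arXiv:2610.03030, 2026.

[9] O. J. HEILMANN and E. H. LIEB, Theory of monomer-dimer systems, *Comm. Math. Phys.* **25** (1972), 190–232.

[10] S. IWATA and Y. KOBAYASHI, A weighted linear matroid parity algorithm, *Proc. 49th ACM Symp. on Theory of Computing*, 2017, 264–276.

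[11] M. JERRUM and A. SINCLAIR, Approximating the permanent, *SIAM J. Comput.* **18** (1989), 1149–1178.

[12] M. JERRUM, A. SINCLAIR and E. VIGODA, A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, *J. ACM* **51** (2004), 671–697.

[13] M. JERRUM, J.-B. SON, P. TETALI and E. VIGODA, Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains, *Ann. Appl. Probab.* **14** (2004), 1741–1765.

[14] E. L. LAWLER, *Combinatorial Optimization: Networks and Matroids*, Holt, Rinehart and Winston, 1976.

[15] D. A. LEVIN and Y. PERES, *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society, 2017.

[16] L. LOVÁSZ, The matroid matching problem, *Algebraic Methods in Graph Theory*, Colloquia Mathematica Societatis János Bolyai, Szeged, 1978.

[17] K. MATOYA and T. OKI, Pfaffian pairs and parities: counting on linear matroid intersection and parity problems, *SIAM J. Discrete Math.* **36** (2022), 2121–2158.

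[18] OPENAI, A fully polynomial randomized approximation scheme for perfect matchings in general graphs, preprint, github.com/openai/math, 2026.

[19] OPENAI, Approximate counting of common bases of two matroids, preprint, github.com/openai/math, 2026.

[20] L. G. VALIANT, The complexity of enumeration and reliability problems, *SIAM J. Comput.* **8** (1979), 410–421.

[21] J. WALGATE, A. J. SHORT, L. HARDY and V. VEDRAL, Local distinguishability of multipartite orthogonal quantum states, *Phys. Rev. Lett.* **85** (2000), 4972–4975.
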